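# Poisson and GUE level statistics for two interacting particles in a random-matrix quantum dot

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two particles in a symmetric state on $n$ sites. The one-particle Hamiltonian is drawn from the GUE, and the interaction is a non-random on-site term of strength $U$. Such systems are usually modeled by a random diagonal matrix plus an independent GUE matrix. We treat the interacting Hamiltonian itself. Fix $\varepsilon>0$, $U_0<\infty$ and an energy inside the two-particle band. As $n\to\infty$, the unfolded levels converge to a Poisson process if $|U|\le n^{-1/2-\varepsilon}$, and to the sine process of the GUE if $n^{-1/2+\varepsilon}\le|U|\le U_0$. In particular, every fixed nonzero interaction produces GUE statistics, although the number of random variables is only proportional to the dimension of the matrix. In the second regime we also prove a local law and delocalization of the eigenvectors near the given energy.

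## I. Introduction

The energies of independent particles are sums of one-particle energies. Such sums show no level repulsion, even when the one-particle motion is fully chaotic. The Wigner–Dyson statistics of nuclei, complex atoms and quantum dots are therefore attributed to the interaction between the particles.

The simplest test of this picture is the problem of two particles in a disordered sample, which became prominent through the work of Shepelyansky [1] and Imry [2]. Weinmann and Pichard [3] studied its level statistics numerically. They compared them with a matrix model having independent entries and a dominant diagonal, and estimated that on $n$ sites the crossover occurs at $U\sim n^{-1/2}$. Guhr and Müller-Groeling [4] analyzed the unitary version of this model for small and large values of its transition parameter $\lambda$. They stressed that its use rests on the assumption that the matrix elements may be replaced by the random variables of the model.

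The true matrix elements are strongly dependent. The two-particle space has dimension $N\approx n^2/2$, but the $N$ unperturbed energies are determined by $n$ numbers. The interaction has rank $n$. Even if the one-particle Hamiltonian is a full random matrix, the problem contains only about $2N$ random variables, compared with $N^2$ in the model.

In this paper we dispense with the assumption in the zero-dimensional case, where the one-particle Hamiltonian is a GUE matrix. We prove that an on-site interaction changes the level statistics from Poisson to GUE, and that the change occurs at $|U|=n^{-1/2}$ up to factors $n^{\pm\varepsilon}$. The main part of the result is the GUE regime, which includes every fixed $U\neq0$.

Section II contains the results, their relation to earlier work, and the tools. In Sec. III we control the local level density and the eigenvectors. The two regimes are treated in Sec. IV and discussed in Sec. V.

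## II. Model and Outline of Method

We state the results in Sec. II A and review earlier work in Sec. II B. Sections II C and II D deal with the one-particle levels and the one-particle eigenvectors, respectively.

### A. The Hamiltonian and the results

Let $h$ be an $n\times n$ GUE matrix with $\mathbb E|h_{xy}|^2=1/n$. Let $\mathcal H$ be the symmetric subspace of $\mathbb C^n\otimes\mathbb C^n$, of dimension $N=n(n+1)/2$. It describes two bosons, or two electrons in a spin singlet.

Denote the site basis of $\mathbb C^n$ by $u_1,\dots,u_n$. The *site vector* $|xy\rangle$ is the orthogonal projection of $u_x\otimes u_y$ onto $\mathcal H$, so that $\sum_{x,y}|xy\rangle\langle xy|=1$. The Hamiltonian on $\mathcal H$ is
$$H=H_0+U\Pi,\qquad H_0=h\otimes1+1\otimes h,\qquad \Pi=\sum_x|xx\rangle\langle xx|. \tag{2.1}$$
The real number $U$ may depend on $n$. The eigenvalues and normalized eigenvectors of $H$ are $E_i$ and $\Psi_i$. The normalized symmetric products of eigenvectors of $h$ are denoted by $|p\rangle$, with $H_0|p\rangle=E_p^0|p\rangle$. Up to a constant factor, the transition parameter of Ref. [4] corresponds to
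$$\lambda=|U|\sqrt n .$$

Let $\varrho=\rho_{sc}*\rho_{sc}$, where $\rho_{sc}$ is the semicircle density on $[-2,2]$. This function is Lipschitz, and positive on $(-4,4)$.

**Theorem 1.** *Fix $E\in(-4,4)$, $\varepsilon>0$ and $U_0<\infty$. As $n\to\infty$, the point process $\sum_i\delta_{N\varrho(E)(E_i-E)}$ converges in distribution, in the vague topology,*

*(a) to the Poisson process of intensity one, if $|U|\le n^{-1/2-\varepsilon}$;*

*(b) to the determinantal process with kernel $\frac{\sin\pi(s-t)}{\pi(s-t)}$, if $n^{-1/2+\varepsilon}\le|U|\le U_0$.*

To describe the eigenvectors, put $\kappa=n/N=2/(n+1)$ and
$$m_c=\int\frac{\varrho(t)\,dt}{t-E-i0},\qquad \Sigma(m)=\frac{\kappa U}{1+Um},\qquad \omega_c=E-\Sigma(m_c),\qquad \Gamma=\operatorname{Im}\omega_c=\frac{\kappa U^2\operatorname{Im}m_c}{|1+Um_c|^2}. \tag{2.2}$$
We have $\operatorname{Im}m_c=\pi\varrho(E)$ and $|1+Um|\ge|\operatorname{Im}m|/|m|$. Hence the spreading width satisfies $\Gamma\asymp U^2/n$, that is, $N\Gamma\asymp\lambda^2$.

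A vector $\psi\in\mathcal H$ is a symmetric $n\times n$ matrix with entries $\psi(xy)=\langle xy|\psi\rangle$. We write $\|\psi\|_{\rm op}$ for its largest singular value.

**Theorem 2.** *In case (b), for every $\delta>0$, with probability tending to one all eigenvectors with $|E_i-E|\le\Gamma$ satisfy*
$$\max_{x,y}|\Psi_i(xy)|\le n^{\delta-1},\qquad \max_p|\langle p|\Psi_i\rangle|\le n^\delta\lambda^{-1/3},\qquad \|\Psi_i\|_{\rm op}\le n^\delta\lambda^{-1/9}.$$

### B. Earlier work and the plan of the proof

For a diagonal matrix plus an independent Gaussian matrix, the Rosenzweig–Porter model, both regimes are known rigorously [5,6]. Ref. [7] contains recent results on a model of this type. Che and Landon [8] proved universality for sums of matrices rotated by Haar unitaries of the full dimension. All these models have of order $N^2$ random degrees of freedom.

Closer to (2.1), Fan and Ma [9] studied the resolvent of a deformed Kronecker sum of independent Wigner matrices at fixed spectral parameter. Poisson statistics for tensor products of independent circular unitary matrices were proved in Ref. [10], and Theorem 1(a) at $U=0$ is an analogue of that result. We know of no earlier proof of Theorem 1(b) in any range of $U$.

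We identify the limit in (b) through the following special case of a theorem of Bourgade and Huang [11, Theorem 1.9].

**Criterion.** *Let $s(\zeta)=b_N+\sum_{i=1}^N(x_i-\zeta)^{-1}$, with real constants $b_N$ and random real points $x_i$. Suppose that for each $k\ge1$, uniformly for $\zeta_1,\dots,\zeta_k$ in compact subsets of $\mathbb C\setminus\mathbb R$,*
$$\mathbb E\Big[(s(\zeta_1)^2+1)\prod_{j\ge2}s(\zeta_j)+\sum_{j\ge2}\Big(\partial_{\zeta_j}\frac{s(\zeta_1)-s(\zeta_j)}{\zeta_1-\zeta_j}\Big)\prod_{l\ne1,j}s(\zeta_l)\Big]\to0. \tag{2.3}$$
*Then $\sum_i\delta_{x_i}$ converges in distribution to the sine process of intensity $1/\pi$.*

We derive (2.3) by integrating by parts in the eigenvectors of $h$, a technique used for free sums in Refs. [12,13]. Our induction on scales follows Ref. [14]. Bounding eigenvector matrix elements by a trace with two resolvents is an idea taken from Ref. [15].

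The new difficulty is that the group $\mathrm U(n)$ is very small compared with $\mathrm U(N)$. Integration by parts produces sums over only $n$ of the $N$ basis states, and for these the Ward identity loses a factor $n$. We recover this factor from the geometry of the energy shell: each one-particle level has only a few partners with which its total energy lies within $1/n$ of $E$. This leads to the local law and to Theorem 2. The bound on $\|\Psi_i\|_{\rm op}$ then removes the terms by which our identities differ from Gaussian ones.

### C. The one-particle levels

The eigenvalues $e_1,\dots,e_n$ of $h$ form a determinantal process whose projection kernel satisfies
$$\mathcal K(s,s)\le Cn,\qquad |\mathcal K(s,t)|\le\frac{C\sqrt n}{|s-t|},\qquad \int|\rho_n-\rho_{sc}|\le n^{-c}, \tag{2.4}$$
where $\rho_n(s)=\mathcal K(s,s)/n$. These facts are standard. The second follows from the Christoffel–Darboux formula and the uniform boundedness of the Hermite functions; for the third see Ref. [16]. They imply that $\rho_n*\rho_n-\varrho=O(n^{-c})$ in $L^1$ and in $L^\infty$. By Hadamard's inequality, the correlation functions satisfy $R_k\le\prod_j\mathcal K(s_j,s_j)$.

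Write $\operatorname{tr}=N^{-1}\operatorname{Tr}$ on $\mathcal H$, and $m_0(\omega)=\operatorname{tr}(H_0-\omega)^{-1}$.

**Lemma 1.** *In case (b) there is $c_0>0$ such that the following hold with probability tending to one.*

*(S1) All $|e_a|\le3$, and no interval of length $1/n$ contains more than $\log^2n$ levels.*

*(S2) We have $|m_0(\omega)-m_c|\le n^{-c_0}$ on*
$$\mathcal D=\{\omega:\ n^{-c_0}\Gamma\le\operatorname{Im}\omega\le n^{c_0-1},\ |\operatorname{Re}(\omega-\omega_c)|\le n^{c_0}\operatorname{Im}\omega\}.$$

*Proof.* An interval of length $2/n$ contains $k$ or more levels with probability at most $C^k/k!$. Since $\|h\|\to2$, this gives (S1).

Let $f(t)=(t-\omega)^{-1}$, with $|\omega-E|\le n^{-1/2}$ and $\operatorname{Im}\omega\ge n^\varepsilon/N$. Then $Nm_0=\sum_{a\le b}f(e_a+e_b)$, and
$$\sup_s\int|f(s+t)|\mathcal K(t,t)\,dt\le Cn\log n .$$
The terms $a=b$ have expected total modulus $O(n\log n)$. By (2.4), $\iint|f(s+t)||\mathcal K(s,t)|^2=O(n^{3/2}\log n)$. So the sum over $a<b$ has mean $N(m_c+O(n^{-c}))$.

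In its variance, the terms with two distinct levels contribute $O(n^2/\operatorname{Im}\omega)$, and those with three contribute $O(n^3\log^2n)$. For four distinct levels, expansion of the determinant gives
$$|R_4-R_2\otimes R_2|\le C\sum_{i\le2<j}|\mathcal K(s_i,s_j)|^2\prod_{l\ne i,j}\mathcal K(s_l,s_l).$$
Since $\iint|\mathcal K|^2=n$, these terms also contribute $O(n^3\log^2n)$. Therefore $\mathbb E|m_0(\omega)-m_c|\le n^{-c_1}$ for some $c_1=c_1(\varepsilon)>0$.

Cover $\mathcal D$ by $O(n^{c_0}\log n)$ discs, each with radius a quarter of the height of its center. By subharmonicity, the supremum of $|m_0-m_c|$ on a disc is at most a constant times its mean on the doubled disc. For small $c_0$, Markov's inequality gives (S2). ∎

Except in Sec. IV A, we assume case (b) from now on and **fix levels satisfying (S1) and (S2)**. All estimates are uniform in these levels. Put $M=(H_0-\omega_c)^{-1}$. By (S2) and Cauchy's formula,
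$$\operatorname{tr}M-m_c,\quad \Gamma\operatorname{tr}M^2,\quad \Gamma^2\operatorname{tr}M^3\quad\text{are all}\quad O(n^{-c_0}). \tag{2.5}$$

### D. Integration by parts

In the eigenbasis of $h$, the operator $H_0$ is deterministic and $u_1,\dots,u_n$ are the columns of a Haar unitary matrix.

We write $X\prec Y$ if $\mathbb P(|X|>n^\delta Y)\le n^{-D}$ for all $\delta,D>0$ and large $n$, uniformly in all indices. The quantities that we integrate have polynomially bounded moments, so such bounds may be used inside expectations. By Lipschitz continuity and a fine net, they hold simultaneously for all spectral parameters in the stated ranges.

The symbols $\operatorname{av}$ and $\operatorname{rms}$ denote the mean and the root mean square over the indicated sites. The norm $\|\cdot\|_F$ is the Hilbert–Schmidt norm, and $Y_{xy,vw}=\langle xy|Y|vw\rangle$. We set
$$G=G(z)=(H-z)^{-1},\quad m=\operatorname{tr}G,\quad \omega_m=z-\Sigma(m),\quad Q_{xy}=\sum_v|xv\rangle\langle yv|,\quad \nu_x=nQ_{xx}-1.$$
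The operator $Q_{xy}$ is the compression of $u_xu_y^*\otimes1$ to $\mathcal H$. The Ward identity is $G^*G=\operatorname{Im}G/\operatorname{Im}z$.

Let $D_{xy}$ be the complex invariant vector field on $\mathrm U(n)$ defined by
$$D_{xy}u_a=\delta_{ax}u_y,\qquad D_{xy}u_a^*=-\delta_{ay}u_x^* .$$
Then $\mathbb ED_{xy}f=0$ and $D_{xy}\bar f=-\overline{D_{yx}f}$. Moreover
$$D_{xy}\Pi=2|xy\rangle\langle xx|-2|yy\rangle\langle xy|,\qquad D_{xy}G=-UG(D_{xy}\Pi)G. \tag{2.6}$$

**Lemma 2.** *Let $Z=R+\sum_\alpha D_\alpha X_\alpha$, and put $\Theta=\sum_\alpha|X_\alpha|(|D_\alpha Z|+|D_\alpha\bar Z|)$. Then $\mathbb E|Z|^2\le\mathbb E|R|^2+2\mathbb E\Theta$. If $R\prec a$ and $\Theta\prec a^2$ for a deterministic $a\ge n^{-C}$, then $Z\prec a$.*

*Proof.* Integration by parts gives $\mathbb E|Z|^{2k}\le\mathbb E|R||Z|^{2k-1}+k\,\mathbb E\Theta|Z|^{2k-2}$. Apply Young's and Markov's inequalities. ∎

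For an operator-valued function $Y$, define
$$\operatorname{div}Y=\frac1{N(n+1)}\sum_{x,v}D_{xv}(Y_{xv,xx}).$$
Since $\sum_vD_{xv}\langle xv|=-(n+1)\langle xx|$ and $D_{xv}|xx\rangle=2|xv\rangle$, we have
$$\operatorname{tr}(\Pi-\kappa)Y=\frac1{N(n+1)}\sum_{x,v}(D_{xv}Y)_{xv,xx}-\operatorname{div}Y. \tag{2.7}$$
Suppose that $Y=Y_1GY_2$, and put $X=Y_1G$, $X'=GY_2$. By (2.6), this factor $G$ contributes to the first term on the right the amount
$$-U\big[\operatorname{tr}X\,\operatorname{tr}\Pi X'+\kappa\,\mathcal E(X,X')\big],\qquad \mathcal E=\mathcal E_1-n\kappa\,\mathcal E_2. \tag{2.8}$$
Here
$$\mathcal E_1(X,X')=\operatorname{av}_x\operatorname{tr}(\nu_xX)\,X'_{xx,xx},\qquad \mathcal E_2(X,X')=\operatorname{av}_{x,v}X_{xv,vv}X'_{xv,xx}.$$
We shall also need
$$\mathcal E_3(X,X')=\operatorname{av}_{x,v}X_{xx,xv}X'_{xv,xx}-n^{-3}\operatorname{Tr}\Pi XX'=n^{-2}\operatorname{av}_x(X\nu_xX')_{xx,xx}.$$

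The resolvent equation $U\Pi G=1-(H_0-z)G$ can be written as
$$U\big((1+Um)\Pi-\kappa\big)G=(1+Um)\big(1-(H_0-\omega_m)G\big). \tag{2.9}$$
For deterministic $B$, Eqs. (2.7)–(2.9) give
$$Z(B):=(1+Um)\operatorname{tr}\big[(1-(H_0-\omega_m)G)B\big]=-\kappa U^2\mathcal E(G,GB)-U\operatorname{div}(GB). \tag{2.10}$$
The quantity $Z(B)$ is a polynomial in the entries of $G$. For $D=D_{xy}$, its derivative is
$$DZ(B)=U^2\operatorname{tr}(\Pi GB)\,Dm-(1+Um)\operatorname{tr}\big[(DG)B(H_0-\omega_m)\big]. \tag{2.11}$$

## III. Local Level Density and Eigenvectors

Section III A provides the substitute for the Ward identity. We use it to prove the local law in Sec. III B and Theorem 2 in Sec. III C. In Sec. III D we show that the terms $\mathcal E_j$ are small even on the scale of the level spacing.

### A. Estimates near the energy shell

Let $W=|H_0-E|+1/n$.

**Lemma 3.** *We have*
$$\|Q_{xx}^{1/2}W^{-1/2}\|+\|\Pi W^{-1/2}\|\prec1. \tag{3.1}$$
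*Simultaneously for all $\psi\in\mathcal H$ and all complex $z$ with $|z-E|\le C/n$,*
$$\|W^{1/2}\psi\|\prec n^{-1/2}\|\psi\|+\|W^{-1/2}(H-z)\psi\|. \tag{3.2}$$

*Proof.* In the eigenbasis of $h$, the operator $W$ multiplies $\psi_{ab}$ by $W_{ab}=|e_a+e_b-E|+1/n$. By (S1), $\sum_bW_{ab}^{-1}\prec n$. Also $|u_x(b)|^2\prec1/n$. Cauchy–Schwarz now gives
$$\langle\psi|Q_{xx}|\psi\rangle=\sum_a\Big|\sum_b\psi_{ab}\overline{u_x(b)}\Big|^2\prec\sum_{a,b}W_{ab}|\psi_{ab}|^2 .$$
This is the first bound in (3.1).

Let $P$ be the spectral projection of $H_0$ onto an interval of radius $w\in[1/n,20]$. By (S1), $\operatorname{tr}P\prec w$. The $n\times n$ matrix $F=(P_{xx,yy})$ has mean $(\operatorname{tr}P)1$, by irreducibility of $\mathcal H$ under $\mathrm U(n)$ and invariance under the phases of the $u_x$. We claim that
$$\|F-\operatorname{tr}P\|\prec(w/n)^{1/2}. \tag{3.3}$$

Haar measure satisfies the Poincaré inequality $\operatorname{Var}f\le n^{-1}\mathbb E\sum_{x,y}|D_{xy}f|^2$, since the smallest nonzero Casimir eigenvalue of $\mathrm U(n)$ is $n$. By a theorem of Huang and Tropp [17, Theorem 7.1], it follows that for Hermitian matrix functions and integers $q\ge1$,
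$$\mathbb E\operatorname{Tr}(F-\mathbb EF)^{2q}\le C_qn^{-q}\,\mathbb E\operatorname{Tr}\mathcal G^q,\qquad \mathcal G=\sum_{x,y}(D_{xy}F)(D_{xy}F)^*.$$
In our case $D_{xy}F$ is the sum of a matrix with the single column $(2P_{tt,xy})_t$ in position $x$ and a matrix with the single row $(-2P_{xy,tt})_t$ in position $y$. Hence
$$\mathcal G\le8F+8\operatorname{diag}_y\big(\operatorname{Tr}Q_{yy}P\Pi P\big).$$

Let $J_a$ be the set of $b$ for which $e_a+e_b$ lies in the interval, so that $|J_a|\prec nw$. Then
$$\operatorname{Tr}Q_{yy}P\Pi P=\sum_{t,a}|u_t(a)|^2\Big|\sum_{b\in J_a}u_t(b)\overline{u_y(b)}\Big|^2\prec w.$$
Indeed, the inner sum is $\prec w$ for $t=y$. For $t\ne y$ it is $\prec(w/n)^{1/2}$, because $u_t$ is uniform on the unit sphere orthogonal to $u_y$. Thus $\|\mathcal G\|\prec\|F-\mathbb EF\|+w$, and (3.3) follows by taking $q$ large.

In particular $\|\Pi P\Pi\|\prec w$. A dyadic decomposition of $W^{-1}$ completes the proof of (3.1).

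Next let $w=n^{\tau-1}$ with $0<\tau<c_0$, and center the interval at $E_*=\operatorname{Re}\omega_c$. Comparing Poisson kernels gives
$$\operatorname{Im}m_0(E_*+iw/4)\le\frac4w\operatorname{tr}P+\frac12\operatorname{Im}m_0(E_*+iw).$$
By (S2), this implies
$$\operatorname{tr}P\ge cw. \tag{3.4}$$
Therefore (3.3) gives $F\ge cw/2$ with overwhelming probability. In other words, $\|P\Pi\psi\|^2\ge(cw/2)\|\Pi\psi\|^2$ for every $\psi$.

Put $f=(H-z)\psi$ and apply $P$ to $U\Pi\psi=f-(H_0-z)\psi$. This yields
$$|U|\,\|\Pi\psi\|\le C\|W^{-1/2}f\|+Cw^{1/2}\|\psi\|.$$
Since $W\le|H_0-z|+C/n$, we also have
$$\|W^{1/2}\psi\|\le\|W^{-1/2}(f-U\Pi\psi)\|+Cn^{-1/2}\|\psi\|.$$
These two bounds and (3.1) prove (3.2), because $\tau$ is arbitrarily small. ∎

We record three consequences. First, put
$$[\psi]=\max_x\operatorname{rms}_v\psi(xv)+\operatorname{rms}_v\psi(vv).$$
Then
$$[\psi]\prec n^{-1}\|\psi\|+n^{-1/2}\|W^{-1/2}(H-z)\psi\|. \tag{3.5}$$
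Second, put $\|Y\|_*=n^{-3/2}\|Y\Pi\|_F+\operatorname{rms}_{x,v}Y_{xv,xx}$. Applying (3.5) to the vectors $Y|xx\rangle$ gives
$$\|Y\|_*\prec n^{-3/2}\|Y\Pi\|_F+n^{-1}\|W^{-1/2}(H-z)Y\Pi\|_F. \tag{3.6}$$
Third, if $\operatorname{Im}z=1/n$, the Ward identity gives $n^{-1}\|Gf\|^2\le\|W^{-1/2}f\|\|W^{1/2}Gf\|$. Inserting this into (3.2), we find
$$\|W^{1/2}GW^{1/2}\|\prec1\qquad(\operatorname{Im}z=1/n). \tag{3.7}$$
Note also that $\|W^{-1/2}f\|\prec1$ for every site vector $f$, by (3.1).

### B. The local law

Write $z=E'+i\eta$, $\theta=(N\eta)^{-1/2}$ and $\gamma=\eta+\Gamma$.

**Proposition 4.** *Fix $\delta>0$. For $|E'-E|\le\Gamma$ and $n^\delta/N\le\eta\le1/n$,*
$$G_{xy,vw}\prec1,\qquad \operatorname{tr}\nu_xG\prec\theta^{1/2},\qquad m-m_c\prec\theta^{1/2}+n^{-c_0}. \tag{3.8}$$

*Proof.* Let $\Lambda=n^\sigma$, where $\sigma$ is small compared with $\delta$ and $c_0$. In this proof $X\lesssim Y$ means $X\prec\Lambda^CY$ with an absolute constant $C$. Suppose that
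$$\max|G_{xy,vw}|+1/\operatorname{Im}m\prec\Lambda \tag{3.9}$$
on the vertical segment from $z$ to $E'+i/n$. By (3.5) and the Ward identity, $[Gf]+[G^*f]\lesssim\theta$ for all site vectors $f$.

*Step 1: partial traces.* Put $r_{xy}=\kappa\operatorname{Tr}Q_{xy}G$, so that $r_{xx}-m=\operatorname{tr}\nu_xG$. From $D_{yw}Q_{xw}=\delta_{xy}Q_{ww}-Q_{xy}$ we obtain
$$r_{xy}-\delta_{xy}m=-\operatorname{av}_wD_{yw}r_{xw}+n\kappa\operatorname{av}_{v,w}(D_{yw}G)_{wv,xv}.$$
Each term of the last average contains $G_{yy,xv}$ or $G_{yw,xv}$, so this average is $\lesssim\theta$. Also
$$\operatorname{av}_w|r_{xw}|\le2\operatorname{av}_{v,w}|G_{wv,xv}|\lesssim\theta .$$
All derivatives of the left side are $\lesssim1$. Lemma 2 therefore gives $r_{xy}-\delta_{xy}m\lesssim\theta^{1/2}$.

*Step 2: diagonal entries.* Expanding $\sum_vD_{xv}(G_{vy,xy})$ gives
$$G_{xy,xy}-\frac{1+\delta_{xy}}2r_{yy}+Ur_{xy}G_{xx,xy}=-\frac1{n+1}\sum_vD_{xv}(G_{vy,xy})+\kappa U\sum_vG_{vy,vv}G_{xv,xy}.$$
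Lemma 2 applies in the same way. Together with Step 1, it shows that
$$G_{xy,xy}-m/2\lesssim\theta^{1/2}\quad(x\neq y),\qquad (1+Um)G_{xx,xx}-m\lesssim\theta^{1/2}.$$

*Step 3: the trace.* Let $\omega$ be deterministic, with $\operatorname{Im}\omega\ge\Lambda^{-C}\gamma$ and $|\omega-\omega_c|\le\Lambda^C\gamma$. This region lies in $\mathcal D$. For a suitable absolute $C$ it contains $\omega_m$ with overwhelming probability, by (3.9).

Let $B$ be a deterministic function of $H_0$ with $|B|\le|H_0-\omega|^{-1}$, and put $\hat B=\gamma B$. Then $\|\hat B\|\lesssim1$ and $\|\hat BW^{1/2}\|\lesssim n^{-1/2}$. We claim that
$$\|W^{-1/2}\hat B\Pi\|\lesssim1,\qquad \|G\hat B\Pi\|_F^2\lesssim n/\eta,\qquad \operatorname{rms}_x(G\hat B)_{xx,xx}\lesssim1. \tag{3.10}$$
The first two bounds follow from (3.1) and $\|G\|_F^2=N\operatorname{Im}m/\eta$. They hold along the whole vertical segment with $\hat B$ fixed. The third holds at height $1/n$ by (3.7). It extends down the segment by integration, since $\operatorname{rms}_x(G^2\hat B)_{xx,xx}\lesssim1/\eta$ by Cauchy–Schwarz and the second bound.

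From (3.6) we get $\|G\hat B\|_*\lesssim\theta$. With Step 1, it follows that $\kappa U^2\mathcal E(G,GB)\lesssim\theta^{1/2}$.

For any operator $A$, the Ward identity gives $\operatorname{tr}(DG)A\lesssim|U|\theta^2\|A\|$. Moreover $U^2\operatorname{tr}\Pi GB\lesssim1$ by (3.10). Thus (2.11) gives $DZ(B)\lesssim|U|\theta^2$. For the decomposition (2.10) we obtain
$$\Theta\lesssim\frac{|U|\theta}{n\gamma}\,|U|\theta^2\lesssim\theta^3,\qquad\text{and hence}\qquad Z(B)\lesssim\theta^{1/2}. \tag{3.11}$$

Take $B=(H_0-\omega)^{-1}$. The last bound holds simultaneously in $\omega$, so we may set $\omega=\omega_m$. Then $Z(B)=(1+Um)(m_0(\omega_m)-m)$, and (S2) gives $m-m_c\lesssim\theta^{1/2}+n^{-c_0}$.

*Step 4: induction.* At $\eta=1/n$ the entries of $G$ are $\prec1$ by (3.7). Since $\Pi$ has rank $n$, the interval in (3.4) contains at least $cNw-2n$ eigenvalues of $H$. So $\operatorname{Im}m\ge cn^{-\tau}$ for every small $\tau$. Thus (3.9) holds at this height with $1$ in place of $\Lambda$.

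Suppose that this stronger bound holds down to height $\eta$. For any vectors $f,g$, the function $\eta\operatorname{Im}G_{ff}$ increases with $\eta$, the function $\operatorname{Im}m/\eta$ decreases, and
$$|\partial_\eta G_{fg}|\le(\operatorname{Im}G_{ff}\operatorname{Im}G_{gg})^{1/2}/\eta .$$
Hence (3.9) holds down to $\eta/\Lambda$. Steps 2 and 3 show that $m=m_c+o(1)$ there, and that the diagonal entries are $O(1)$. Integrating the derivative bound again, we find that all entries are $\prec1$.

A bounded number of steps reaches $\eta=n^\delta/N$. Since $\sigma$ is arbitrarily small, (3.8) follows. ∎

From now on, (3.10) and (3.11) hold with $\prec$ in place of $\lesssim$ when $\omega=\omega_c$ and $\eta\le\Gamma$. By the same monotonicity, the bounds $G_{xy,vw}\prec1$ and (3.10), for fixed $|\hat B|\le\Gamma|M|$, extend to $c/N\le|\eta|\le1/n$ in both half planes.

For $w\ge1/N$, the number of eigenvalues within distance $w$ of $E'$ is $\prec Nw$. For $w\le1/n$ this follows from $\operatorname{Im}m\prec1$. For larger $w$ it follows from (S1) and the rank of $\Pi$. In particular, $\operatorname{tr}|G|\prec1$ in the range just stated.

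### C. Proof of Theorem 2

For every vector $f$,
$$|\langle f|\Psi_i\rangle|^2\le\eta\operatorname{Im}G_{ff}(E_i+i\eta).$$
With $\eta=1/N$ this gives $\Psi_i(xy)\prec1/n$.

Next take $\eta=\lambda^{4/3}/N$, so that $\theta=\lambda^{-2/3}\asymp\eta/\Gamma$. With $B=N|p\rangle\langle p|$ in (2.10),
$$Z=(1+Um)\big(1-(E^0_p-\omega_m)G_{pp}\big).$$
By (3.8), $|E_p^0-\omega_m|\asymp d:=|E_p^0-\omega_c|\ge\Gamma$ with overwhelming probability.

Suppose that $G_{pp}\prec g$ for a deterministic $g\ge g_*:=1/\Gamma+n^2\theta^3$. Since $\theta^2g\ge c$, Eq. (3.5) gives $[G|p\rangle]+[G^*|p\rangle]\prec\theta g^{1/2}$. Also $\langle p|xx\rangle\prec1/n$. The terms in Lemma 2 therefore satisfy
$$R\prec U^2\theta^{3/2}g^{1/2},\qquad \Big(\sum_{x,v}|X_{xv}|^2\Big)^{1/2}\prec\frac{|U|\theta g^{1/2}}n .$$
Equation (2.11) gives
$$\Big(\sum_{x,v}|D_{xv}Z|^2\Big)^{1/2}\prec n|U|\theta^2\big(U^2\theta g^{1/2}+dg\big).$$
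It follows that $Z\prec U^2\theta^{3/2}g^{1/2}+(dU^2\theta^3g^{3/2})^{1/2}$. Using $U^2/d\le Cn$, we obtain
$$G_{pp}\prec\Gamma^{-1}+n\theta^{3/2}g^{1/2}+n^{1/2}\theta^{3/2}g^{3/4}\prec g_*^{1/4}g^{3/4}.$$
Iteration from $g=1/\eta$ yields $G_{pp}\prec g_*$. As $\eta g_*\asymp\theta$, this proves $\langle p|\Psi_i\rangle\prec\lambda^{-1/3}$.

Finally, write $\Psi_i$ as a matrix in the eigenbasis of $h$, and split it according to whether $W_{ab}\le\lambda^{2/9}/n$. By (S1), the first part has $\prec\lambda^{2/9}$ entries in each row and column. Its operator norm is therefore $\prec\lambda^{2/9-1/3}=\lambda^{-1/9}$. By (3.2), $\|W^{1/2}\Psi_i\|^2\prec1/n$, so the second part has Hilbert–Schmidt norm $\prec\lambda^{-1/9}$. Together with Lemma 1, this proves Theorem 2. ∎

### D. The error terms on the scale of the level spacing

Put $\psi_i=n\Psi_i$.

**Lemma 5.** *There is $a>0$ such that $\ell=n^a\le\lambda^{1/36}$ has the following property. Let*
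$$\tau_x=\max_{i,j,k}\Big(|\langle\Psi_j|\nu_x|\Psi_i\rangle|+\big|\operatorname{av}_v\psi_i(xv)\psi_j(xv)\overline{\psi_k(vv)}\big|\Big),$$
*where the maximum is over eigenvalues within $\ell/N$ of $E$, and is zero if there are none. Then $\mathbb E\operatorname{av}_x\tau_x^2\prec\ell^{-20}$.*

*Proof.* For vectors $\phi_1,\phi_2,\phi_3$ define $n\times n$ matrices
$$S_{wx}=\operatorname{av}_v\phi_1(wv)\overline{\phi_2(xv)},\qquad T_{wx}=\operatorname{av}_v\phi_1(wv)\phi_2(xv)\overline{\phi_3(vv)}.$$
We first show that typical entries of these matrices are small. We then transfer this to the diagonal by integration by parts.

Let $L=\lambda^{1/36}$, and let $P_L$ be the spectral projection of $H$ onto $[E-L/N,E+L/N]$. Suppose that the $\phi_s$ are among the $\psi_i$ in its range. Both $S$ and $T$ are matrix products with first factor $\phi_1$. The bounds of Sec. III C give
$$\operatorname{rms}_{w,x}S_{wx}+\operatorname{rms}_{w,x}T_{wx}\prec\lambda^{-1/9}.$$

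Call a vector *tame* if it has the form $\sum_{|E_i-E|\le L/N}c_i\psi_i+\phi'$ with
$$\sum_i|c_i|+\max_{x,y}|\phi'(xy)|\prec\ell^C,\qquad[\phi']\prec\ell^CL^{-1/2}.$$
Here and below in this proof, $C$ is absolute. For tame vectors, which may depend on $w$ and $x$, multilinear expansion gives
$$\operatorname{av}_{w,x}(|S_{wx}|+|T_{wx}|)\prec\ell^C\big(L^3\lambda^{-1/9}+L^{-1/2}\big)\prec\ell^C\lambda^{-1/72}. \tag{3.12}$$

Let $\eta=\ell/N$ and $G=G(E+i\eta)$, and let $f$ be a site vector. We check that $Gf$ is tame. Its coefficients satisfy $\sum|c_i|\prec\operatorname{tr}|G|\prec1$, and its entries are $\prec1$. The Ward identity at height $L/N$ gives
$$\|(1-P_L)Gf\|^2\prec N/L,\qquad \|P_Lf\|^2\prec L/N .$$
So (3.5) yields $[(1-P_L)Gf]\prec L^{-1/2}$.

Now take $\phi_s=n\eta Gg_s$, where $g_1,g_2,g_3$ are standard complex Gaussian vectors in $\mathcal H$, independent of each other and of $H$. These vectors are tame too. Indeed, $\sum|c_i|\prec\ell$, and the entries of $(1-P_L)\phi_s$ are conditionally Gaussian with variance $\prec\ell^2/L$. By (2.6), each $D_{xw}\phi_s$ is a combination of two vectors $Gf$ with coefficients $\prec\ell^C$, and is also tame.

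Let $Z_x$ be either $S_{xx}-n^{-2}\langle\phi_2|\phi_1\rangle=n^{-2}\langle\phi_2|\nu_x|\phi_1\rangle$ or $T_{xx}$. Let $X$ be $S$ or $T$ accordingly. In $\operatorname{av}_wD_{xw}X_{wx}$, the derivatives of the site vectors give $-Z_x$. For $S$ this is exact. For $T$ there are also terms with two coinciding indices among $v,w,x$, of total size $\prec\ell^C/n$. The derivatives of the $\phi_s$ are covered by (3.12). Hence
$$Z_x=-\operatorname{av}_wD_{xw}X_{wx}+R_x,\qquad\operatorname{av}_x|R_x|\prec\ell^C\lambda^{-1/72}.$$
Multiply by $\bar Z_x$ and integrate by parts. Since $Z_x$ and its derivatives are $\prec\ell^C$, Eq. (3.12) gives
$$\mathbb E\operatorname{av}_x|Z_x|^2\prec\ell^C\lambda^{-1/72}.$$

On the other hand, the coefficient of $\psi_i$ in $\phi_s$ is a Gaussian variable of variance $\eta^2/((E_i-E)^2+\eta^2)$. These coefficients are conditionally independent, and the variance is at least $1/2$ when $|E_i-E|\le\ell/N$. So the Gaussian averages of the two quantities $|Z_x|^2$ add up to at least $c\tau_x^2$. Choosing $a$ small proves the lemma. ∎

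We keep this value of $\ell$.

**Lemma 6.** *Let each of $O,O'$ be of the form $G(z)$ or $N^{-1}G(z)AG(z')$, with $\|A\|\le1$. Assume that all spectral parameters lie within $C\ell^{1/2}/N$ of $E$ and at least $c/N$ from the real axis. Let $B$ be a deterministic function of $H_0$ with $|B|\le\Gamma|M|$. Then, for $j=1,2,3$,*
$$\mathcal E_j(O,O'B)\prec1,\qquad\mathbb E|\mathcal E_j(O,O'B)|\prec\ell^{-1/8}.$$

*Proof.* Let $P$ now be the spectral projection of $H$ onto $[E-\ell/N,E+\ell/N]$. Compare $G(z)$ with $G(E+i\ell/N)$ and use (3.10), or the Ward identity if $B=1$. For the given $B$, and also for $B=1$, this yields
$$\|GB\Pi\|_F^2\prec n^3,\qquad\|(1-P)GB\Pi\|_F^2\prec n^3/\ell,\qquad\|PB\Pi\|_F^2\prec\ell/n.$$
Also $\|G\|\le CN$ and $\|(1-P)G\|\le CN/\ell$.

Apply (3.6) to $OB$ and to $(O-POP)B$. The factor $H-z$ cancels the first resolvent. By these bounds, (3.1), (3.10) and $\|W^{-1/2}\|\le\sqrt n$, the second term in (3.6) is $\prec n^{-1/2}$ in each case. Thus
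$$\|OB\|_*\prec1,\qquad\|(O-POP)B\|_*\prec\ell^{-1/2}.$$
By Cauchy–Schwarz,
$$|\mathcal E_2(X,X')|\le\|X\|_*\|X'\|_*,\qquad |\mathcal E_3(X,X')|\le\|X^*\|_*\|X'\|_* .$$
So $\mathcal E_2,\mathcal E_3\prec1$, and we may replace $O,O'$ by $POP,PO'P$ at a cost $\prec\ell^{-1/2}$.

Write $POP=\sum o_{ij}|\psi_i\rangle\langle\psi_j|$ with $o_{ij}=O(1)$, and likewise for $O'$. Each of $\mathcal E_2,\mathcal E_3$ becomes a sum of $\prec\ell^4$ terms, each of which is $\prec\operatorname{av}_x\tau_x|\langle\psi_l|B|xx\rangle|$ for some $l$. We have
$$\operatorname{rms}_x\langle\psi_l|B|xx\rangle\le\sqrt n\,\|PB\Pi\|_F\prec\ell^{1/2}.$$
Lemma 5 now gives the claim for $j=2,3$.

For $j=1$, note that $\operatorname{rms}_x(O'B)_{xx,xx}\prec1$. For one resolvent this is (3.10), and for two it follows from Cauchy–Schwarz. Also, for every operator $Y$,
$$|\operatorname{tr}\nu_xY|\le4\max_{v,w}|Y_{vw,vw}| .$$
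Hence $\operatorname{tr}\nu_xO\prec1$. It remains to show that $\mathbb E\operatorname{rms}_x\operatorname{tr}\nu_xO\prec\ell^{-1/8}$.

If $O$ has two resolvents, the diagonal entries of $O-POP$ are $\prec\ell^{-1/2}$, while $\operatorname{tr}\nu_xPOP\prec\ell^2\tau_x$. This suffices.

If $O=G(z)$, let $z_1=E+i\ell^{1/2}/N$. Then $\operatorname{tr}\nu_xG(z_1)\prec\ell^{-1/8}$ by (3.8). The difference $G(z)-G(z_1)=(z-z_1)G(z)G(z_1)$ contributes $\prec\ell\tau_x$ on the range of $P$. On the complement, its diagonal entries are $\prec|z-z_1|N/\ell\prec\ell^{-1/2}$. ∎

## IV. The Two Regimes

We prove Theorem 1(a) in Sec. IV A and Theorem 1(b) in Sec. IV B.

### A. Small $\lambda$

In this subsection the one-particle levels are random again, and $|U|\le n^{-1/2-\varepsilon}$. Put $\tilde E=E-\kappa U$ and $\tilde W=|H_0-\tilde E|+1/N$. By (2.4), $\mathbb E\operatorname{Tr}\tilde W^{-1}\le CN\log n$.

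The Haar mean of $\Pi$ is $\kappa$. The Poincaré inequality, (2.6) and $\langle xx|p\rangle\prec1/n$ give
$$\mathbb E|\langle p|\Pi-\kappa|p'\rangle|^2\prec n^{-3}.$$
Conditionally on the levels, therefore,
$$\mathbb E\|\tilde W^{-1/2}U(\Pi-\kappa)\tilde W^{-1/2}\|_F^2\prec U^2n^{-3}(\operatorname{Tr}\tilde W^{-1})^2.$$
So there is a sequence $\delta_n\to0$ such that, with probability tending to one,
$$-\delta_n\tilde W\le(H-E)-(H_0-\tilde E)\le\delta_n\tilde W.$$
The maps $t\mapsto t\pm\delta_n(|t|+1/N)$ are increasing. If both spectra are listed in increasing order, the min–max principle gives
$$|(E_i-E)-(E_i^0-\tilde E)|\le\delta_n\big(|E_i^0-\tilde E|+1/N\big).$$
It thus suffices to prove Poisson statistics for $H_0$ near $\tilde E$.

Let $J$ be a finite union of bounded intervals. We count the pairs $a\le b$ with $N\varrho(E)(e_a+e_b-\tilde E)\in J$. With probability tending to one, the count is unchanged if we require $a<b$ and $|e_a|,|e_b|\le3$.

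In the $k$th factorial moment of this count, the $k$ pairs form a graph. Suppose it has $v$ vertices and $r$ components. Integration along a spanning forest bounds its contribution by $Cn^vN^{r-v}=O(n^{2r-v})$. Only graphs consisting of $k$ disjoint edges survive in the limit.

For these, the region where two of the $2k$ levels are within $n^{-1/4}$ of each other has volume $o(N^{-k})$ and contributes $o(1)$. Outside this region, (2.4) gives $R_{2k}=\prod_j\mathcal K(s_j,s_j)+o(n^{2k})$. Since $\rho_n*\rho_n\to\varrho$ uniformly, the factorial moment tends to $|J|^k$.

The count is therefore asymptotically Poisson with mean $|J|$, for every such $J$. This proves Theorem 1(a). ∎

### B. Large $\lambda$

We again fix levels satisfying (S1) and (S2). Put $K=\min(\ell^{1/20},n^{c_0})$. Then $\ell^{-1/8}$ and $\lambda^{-2}$ are at most $K^{-5/2}$, and $n^{-c_0}\le1/K$. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

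*Step 1: a sharper local law in mean square.* Let $K^{1/2}/N\le\eta\le2K/N$ and $|z-E|\le4\eta$. Let $A$ be a deterministic function of $H_0$ with $\|A\|\le1$. We claim that
$$\|m-m_c\|_2+\|\operatorname{tr}(G-M)A\|_2\prec\theta^{3/2}. \tag{4.1}$$

Lemma 2, Lemma 6 and (3.11) give $\|Z(AM)\|_2\prec\theta^{3/2}$. By definition,
$$\frac{Z(AM)}{1+Um}=\operatorname{tr}(M-G)A-(\omega_c-\omega_m)\operatorname{tr}GAM,\qquad\omega_c-\omega_m\prec\Gamma|m-m_c|+\eta. \tag{4.2}$$
Here $\Gamma\operatorname{tr}GAM\prec\operatorname{tr}|G|\prec1$.

First take $A=\Gamma M$. Then (2.5), (3.8) and (3.11) give $\Gamma\operatorname{tr}GM\prec\theta^{1/2}$. Next take $A=1$. The term containing $|m-m_c|$ on the right of (4.2) can now be absorbed, so that
$$m-m_c\prec|Z(M)|+\eta/\Gamma+n^{-c_0}.$$
This is the first bound in (4.1). The second follows from (4.2).

*Step 2: matrix elements between nearby eigenvectors.* Consider the unitary operator
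$$V=1+2i\Gamma M=(H_0-\bar\omega_c)(H_0-\omega_c)^{-1}.$$
It satisfies $M^*V=M$. By (2.5), up to errors $O(n^{-c_0})$,
$$\operatorname{tr}MV=\operatorname{tr}M^*V=m_c,\qquad\Gamma\operatorname{tr}MVM=\Gamma\operatorname{tr}M^*VM=0. \tag{4.3}$$

Let $z=E+i\eta$ with $\eta=K/N$. Let $G'=G(z')$, where $z'$ is $z$ or $\bar z$. Take the expectation of (2.7) for $Y=GV^*G'VM$. Use (2.8) for both resolvents, and Lemma 6 for the two error terms. The result is
$$\mathbb E\,U\operatorname{tr}\big((1+Um)\Pi-\kappa\big)Y=-\mathbb E\big[\operatorname{tr}(GV^*G')\cdot U^2\operatorname{tr}(\Pi G'VM)\big]+O_\prec(N\ell^{-1/8}). \tag{4.4}$$

Both factors on the right are small. The first equals $\partial_z\operatorname{tr}GV^*$ or $\operatorname{tr}(G-G^*)V^*/(2i\eta)$. By (4.1), (4.3) and Cauchy's formula, its $L^2$ norm is $\prec\theta^{3/2}/\eta$. The second equals
$$U\big[\operatorname{tr}VM-\operatorname{tr}G'V+(z'-\omega_c)\operatorname{tr}G'VM\big].$$
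Since $|U(z'-\omega_c)|\le C\Gamma$, its $L^2$ norm is $\prec\theta^{3/2}$, again by (4.1) and (4.3). So the right side of (4.4) is $\prec\theta^3/\eta$.

Subtract the two cases, which replaces $G'$ by $\mathcal J=\operatorname{Im}G$, and apply (2.9). We obtain
$$\mathbb E(1+Um)\big[\operatorname{tr}V^*\mathcal JVM-\operatorname{tr}GV^*\mathcal JV-(\omega_c-\omega_m)\operatorname{tr}GV^*\mathcal JVM\big]\prec\theta^3/\eta. \tag{4.5}$$
The first trace is $\prec1/\Gamma\prec\theta^3/\eta$. The imaginary part of the second is
$$\mathcal L=\operatorname{tr}\mathcal JV^*\mathcal JV\ge0 .$$
For any operator $A$, Cauchy–Schwarz and the Ward identity give
$$|\operatorname{tr}GV^*\mathcal JVA|\le\|A\|\,(\mathcal L\operatorname{Im}m/\eta)^{1/2}.$$
We use this inequality, together with (4.1) and (4.2), to bound the third term of (4.5) and to replace $1+Um$ by $1+Um_c$ in the second. This gives
$$\mathbb E\mathcal L\prec\theta^3/\eta+\theta^{3/2}(\mathbb E\mathcal L/\eta)^{1/2}.$$
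Hence $\mathbb E\mathcal L\prec\theta^3/\eta$, and
$$\mathbb E\sum_{|E_i-E|,\,|E_j-E|\le K/N}|\langle\Psi_i|V|\Psi_j\rangle|^2\le4N\eta^2\,\mathbb E\mathcal L\prec K^{-1/2}. \tag{4.6}$$

*Step 3: the scale of the level spacing.* From now on, $N(z-E)$ ranges over a compact subset of $\mathbb C\setminus\mathbb R$. We write $X\approx Y$ if $\mathbb E|X-Y|\le n^{-c}$ for some $c>0$. This relation is preserved under multiplication by factors that are $\prec1$.

Let $z_*=E+iK^{1/2}/N$. By (4.1) and (4.3), $\operatorname{tr}G(z_*)V\approx m_c$. Expand $\operatorname{tr}(G(z)-G(z_*))V$ in the eigenvectors of $H$. The levels within $K/N$ of $E$ contribute $\prec\max_i|\langle\Psi_i|V|\Psi_i\rangle|$, with the maximum taken over these levels. This is $\approx0$ by (4.6). The other levels contribute $\prec|z-z_*|N/K\prec K^{-1/2}$. Therefore $\operatorname{tr}G(z)V\approx m_c$, which means that
$$2i\Gamma\operatorname{tr}G(z)M\approx m_c-m(z). \tag{4.7}$$

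This relation expresses the terms of (2.10) through $m$ alone. Put
$$t(z)=U^2\operatorname{tr}\Pi GM=U\big[\operatorname{tr}M-m+(z-\omega_c)\operatorname{tr}GM\big],\qquad b=\frac{1+Um_c}{m_c-\bar m_c}.$$
We have $|b|\asymp1$ and $z-\omega_c=\Sigma(m_c)+O(1/N)$. Also $U\Sigma(m_c)/\Gamma=(1+U\bar m_c)/\operatorname{Im}m_c$. Hence (4.7) gives
$$t(z)\approx-U(m-m_c)+U\Sigma(m_c)\operatorname{tr}GM\approx-b\,(m-m_c). \tag{4.8}$$
In the same way, from $(1+Um)\Sigma(m_c)-\kappa U=U\Sigma(m_c)(m-m_c)$ we find
$$Z(M)\approx(m-m_c)\big[U\Sigma(m_c)\operatorname{tr}GM-1-Um\big]\approx-b\,(m-m_c)(m-\bar m_c). \tag{4.9}$$

*Step 4: the loop equations.* Let $\mathcal F$ be a fixed polynomial in $m(z_2),\dots,m(z_k)$, with the $z_j$ in the same range as $z$. Let $\partial_j\mathcal F$ be its derivative with respect to $m(z_j)$, and let $G_j=G(z_j)$.

Multiply (2.10), with $B=M$, by $\mathcal F$ and integrate by parts. By (2.6),
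$$D_{xv}m(z_j)=-\frac{2U}N\big[(G_j^2)_{xx,xv}-(G_j^2)_{xv,vv}\big].$$
We obtain the exact identity
$$\mathbb EZ(M)\mathcal F=-\kappa U^2\,\mathbb E\,\mathcal E(G,GM)\mathcal F-\frac{U^2}{N^2}\sum_j\mathbb E\Big[\operatorname{tr}\Pi G_j^2GM+\kappa n^2(\mathcal E_3-\mathcal E_2)(G_j^2,GM)\Big]\partial_j\mathcal F.$$
All terms containing $\mathcal E$, $\mathcal E_2$ or $\mathcal E_3$ tend to zero. This follows from Lemma 6 with $O=G$ or $O=G_j^2/N$, and $O'B=G\,\Gamma M$, since $\kappa U^2\asymp\Gamma$.

For the remaining term, the resolvent identity gives
$$U^2\operatorname{tr}\Pi G_j^2GM=\partial_{z_j}\frac{t(z)-t(z_j)}{z-z_j}.$$
The error in (4.8) is analytic in each half plane. By Cauchy's formula, (4.8) may therefore be inserted into $N^{-2}$ times this expression. Using also (4.9) and dividing by $b$, we arrive at
$$\mathbb E\Big[(m(z)-m_c)(m(z)-\bar m_c)\mathcal F+\frac1{N^2}\sum_j\Big(\partial_{z_j}\frac{m(z)-m(z_j)}{z-z_j}\Big)\partial_j\mathcal F\Big]\to0,$$
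uniformly in the spectral parameters.

This is (2.3) for the function
$$s(\zeta)=\frac{m\big(E+\zeta/(N\operatorname{Im}m_c)\big)-\operatorname{Re}m_c}{\operatorname{Im}m_c},$$
whose poles are $x_i=\pi N\varrho(E)(E_i-E)$. The Criterion gives convergence to the sine process along every sequence of one-particle spectra satisfying (S1) and (S2). By Lemma 1, Theorem 1(b) follows. ∎

## V. Summary and Discussion

We have determined the local level statistics of two particles with a GUE one-particle Hamiltonian and a bounded on-site interaction, on both sides of the scale $|U|=n^{-1/2}$. They are Poisson for $\lambda\le n^{-\varepsilon}$ and GUE for $\lambda\ge n^{\varepsilon}$. For this system, the two limiting regimes and the exponent of the transition predicted by the effective model of Refs. [3,4] are thus correct.

The proof of the GUE regime uses only the Haar distribution of the one-particle eigenvectors and the properties (S1) and (S2). It therefore needs no average over the one-particle levels. The width $\Gamma$ in (2.2), which governs the whole argument, is the golden-rule width with $U$ replaced by the scattering amplitude $U/(1+Um_c)$.

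We have not treated the window $|U|=n^{-1/2+o(1)}$. There one expects the crossover correlations of Ref. [4] when $\lambda$ is of order one. Our results also do not cover time-reversal invariant dots, more than two particles, or short-range one-particle Hamiltonians. The last of these would be needed for any statement about the two-particle localization length.
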